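# Can More Registry Data Hurt? Cross-Validated Weights in Post-Bayesian Inverse Probability Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-Bayesian Inverse Probability Weighting (IPW) corrects a large biased sample using a classifier trained against a small trusted one. The classifier is cross-validated as a precaution. We show that this precaution can itself make the posterior inconsistent, even with a correctly specified logistic classifier, bounded true weights and both sample sizes tending to infinity. Weights fitted without cross-validation need only two moments of the features, however unequal the samples. For cross-validated weights with a lognormal or Pareto feature, we find the sharp sample-size threshold and the exact limiting probabilities of failure below it. With five folds, a lognormal feature and a slowly growing trusted sample, the posterior mean diverges with probability 1/2, and one observation takes all the weight with probability 0.082. For one nonnegative feature with an arbitrary tail, the risk of the posterior mean vanishes for all growth rates if and only if the feature has an exponential moment. The risk also diverges for Gaussian data under a quartic classifier. A cap on the weights restores consistency.

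**MSC:** 62F15, 62F12, 62G32.

**Keywords:** Generalised Bayes, Inverse Probability Weighting, cross-fitting, extreme values.

## 1 Introduction

In this article we ask whether enlarging the biased sample can damage an inverse probability weighted posterior. The setting is that of Thomas, Denault, de Aguas and Vitelli (2026). A registry supplies $n$ observations from a source distribution $G$, and a smaller study supplies $m$ observations from the target distribution $Q$. A logistic classifier estimates $r=dQ/dG$ by five-fold cross-validation, and the estimates become exponents on the registry's likelihood contributions.

One of their results prompts the question. In their Gaussian example the classifier is correctly specified and $r$ is bounded. Yet the posterior mean has root mean squared error (RMSE) 1.107. Ignoring the selection bias gives 1.016, using the small sample alone gives 0.129, and the true weights give 0.072.

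We identify a mechanism that produces failures of this kind. Sampling noise in the small study makes the classifier tilt towards the tail of the registry. The fit stops tilting once its most extreme training points carry appreciable weight, so these points are controlled. A held-out point lying further out is not controlled, and it can take over the update. We determine when this happens and how often, and prove that it does not happen without cross-validation.

## 2 Background

The weighted update is a generalised posterior in the sense of Bissiri, Holmes and Walker (2016). Thomas et al. (2026) prove concentration for known weights. They also treat weights estimated on an independent sample when $n/m$ is bounded. They note that their theory covers neither $m/n\to0$ nor cross-fitting, and they present cross-fitting as protection against bias.

The closest theory for $m/n\to0$ concerns fits without sample splitting, and it assumes exponential moments. Owen (2007) and Glasserman and Li (2021) do so with $m$ fixed, and Wang (2020) with $m$ growing. Zhang and Chen (2023) obtain efficient estimation of $Q$ when the moment generating function of the features is finite near the true parameter. Chen (2026) compares IPW with full likelihood in the same regime. Exponential moments fail for lognormal biomarkers, and also for the fourth power of a Gaussian variable.

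It is known that without such moments a tilted law can match a mean by placing a tiny mass very far away (Csiszár, 1984; Léonard, 2010). Junk (2000) studies this for polynomial constraints, and Owen (2007) illustrates heavy-tailed degeneracy with a Cauchy example. That idea is our starting point. Our subject is what happens when such a fit is evaluated on new data.

Cross-fitting is normally used to weaken assumptions (Chernozhukov et al., 2018). Known difficulties of weighted or cross-fitted estimators come from misspecification (Kang and Schafer, 2007), weak overlap (Ma and Wang, 2020), growing dimension (Jiang et al., 2022; Celentano and Wainwright, 2023), or an inconsistent learner (Chetverikov, Shaikh and Wilhelm, 2026). None of these is present here, and the classifier's coefficients are $\sqrt m$-consistent throughout. We know of no earlier result in which cross-fitting alone destroys consistency under such conditions.

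Section 3 defines the procedures, Section 4 states the theorems, and Section 5 applies them to specific distributions. Sections 6 and 7 discuss and conclude. The appendices hold practical advice, the assumptions and the proofs.

## 3 Methods

### 3.1 Ratio Estimation

Let $X_1,\dots,X_n\sim G$ and $X'_1,\dots,X'_m\sim Q$ be independent, and write $X'$ for the target sample. Put $\varepsilon=m/n$. Let $S(x)\in\mathbb R^d$ be a feature vector with first coordinate 1. Logistic regression chooses $\hat\gamma$ to minimise
$$
\sum_{x\in\text{pooled sample}}\log\{1+\varepsilon e^{\gamma^\top S(x)}\}-\sum_j\gamma^\top S(X'_j),
$$
and estimates $r$ by $\hat r=e^{\hat\gamma^\top S}$. The *in-sample* weights are $w_i^{\rm in}=\hat r(X_i)$.

For the *cross-validated* weights, both samples are divided into $K$ equal folds, independently of the data. The fit $\hat r_k$ omits fold $k$, and $w_i^{\rm cv}=\hat r_k(X_i)$ for $i$ in that fold.

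### 3.2 The Reweighted Posterior

Given weights $w$, the posterior is $\pi_n(\theta)\propto\pi(\theta)\prod_i p(X_i\mid\theta)^{w_i}$. For the working model $f(X)\sim\mathcal N(\theta,1)$ with a flat prior, it is Gaussian with variance $1/\sum_iw_i$ and mean
$$
\hat\mu=\frac{\sum_iw_if(X_i)}{\sum_iw_i}.
$$
Its target is $\mu=\mathbb E_Qf$. We measure its risk by
$$
R_s=\mathbb E\big[\,|\hat\mu-\mu|^s\mid X'\big],\qquad s>1.
$$
Conditioning on $X'$ ensures that a large risk cannot be blamed on a few freak target samples. If a required fit does not exist uniquely, we set the weights and all statistics computed from them to zero.

### 3.3 Weight Error and Effective Data Size (EDS)

An *envelope* is a linear combination $A$ of the features with $A\ge1$. Define
$$
\Delta_A(w)=\frac1n\sum_{i=1}^n|w_i-r(X_i)|\,A(X_i),
\qquad
\mathrm{EDS}=\frac{(\sum_iw_i)^2}{\sum_iw_i^2}.
$$

Convergence of $\Delta_A$ to zero gives posterior concentration under the usual conditions. Suppose $\Theta$ is compact, the log-likelihood $\ell_\theta$ is continuous in $\theta$, and $|\ell_\theta-\ell_{\theta^\star}|\le A$. Suppose also that $\theta^\star$ uniquely maximises $\mathbb E_Q(\ell_\theta-\ell_{\theta^\star})$ and lies in the support of the prior. Replacing $r$ by $w$ changes the weighted average of $\ell_\theta-\ell_{\theta^\star}$ by at most $\Delta_A$, uniformly in $\theta$. The proof of Theorem 2 of Thomas et al. (2026) then applies unchanged.

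## 4 Theoretical Properties

The assumptions are listed in Appendix C. Assumptions 1 and 2 hold throughout. They require $m\to\infty$, $m/n\to0$, a correctly specified classifier, a bounded ratio and square-integrable features.

**Theorem 1 (In-sample weights).** *We have $\Delta_1(w^{\rm in})=O_P(m^{-1/2})$. For every envelope $A$ and every $\delta>0$,*
$$
\mathbb P\{\Delta_A(w^{\rm in})>\delta\mid X'\}=O_P(m/n).
$$
*If $|f|\le A$, then $\hat\mu^{\rm in}\to\mu$ in probability. If also $m^{s+1}=o(n)$, then $R_s^{\rm in}\to0$ in probability.*

*Proof sketch.* Sampling noise can improve the logistic loss by only $O_P(1)$. This bounds the total fitted odds of all training points whose weights are much inflated. The score equation then prevents these points from carrying a noticeable part of the weighted mean of $A$. Appendix D has the details.

Thus no upper bound on $n$ is needed for in-sample weights. The next theorem shows that cross-validated weights can fail only if some individual term is very large.

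**Theorem 2 (Cross-validated weights).** *Let $w_i=\min(w_i^{\rm cv},\tau_n)$, where $\tau_n\to\infty$ and $\tau_n=\infty$ is allowed. For every envelope $A$,*
$$
\Delta_A(w)\le o_P(1)+C\,\frac{\log n}{n}\max_iw_iA(X_i).
$$
*In particular, $\Delta_A(w)\to0$ in probability if either*

1. *$\tau_n\le\sqrt n/\log n$, or*
2. *$\max_i\|S(X_i)\|=o_P(\sqrt m\log n)$.*

*Also, $\Delta_1(w)\to0$ in probability if $\mathrm{EDS}/(\log n)^2\to\infty$ in probability.*

*Proof sketch.* The level sets of $\hat r_kA$ form a Vapnik–Chervonenkis class. The held-out count in each level set is therefore at most a multiple of the training count, plus $O(\log n)$. We integrate over levels and apply Theorem 1. Appendix E has the details.

For the next two theorems, $S=(U,V)$ with $U$ bounded and $V\ge0$, and the true coefficient of $V$ is zero (Assumption 3). One may think of $U$ as age and sex, and of $V$ as a biomarker. Their dependence is arbitrary. We take $f=V$.

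Theorem 3 also assumes a regular tail (Assumption 4). Writing $\Lambda(v)=-\log G(V\ge v)$, this means
$$
v\Lambda'(v)\sim\alpha(\log v)^{\beta-1}.
$$
Pareto tails of index $\alpha$ have $\beta=1$, and lognormal tails have $\beta=2$.

**Theorem 3 (Sharp threshold and failure probabilities).** *Let Assumptions 3 and 4 hold, let $G(V\ge a_n)=1/n$, and use the weights $w^{\rm cv}$.*

*(i) If $\sqrt m\log n/a_n\to\infty$, then $\Delta_{1+V}\to0$ in probability.*

*(ii) Suppose $\sqrt m\log n/a_n\to0$ and $\log m/(2\log a_n)\to\nu\in[0,1]$. For $j=0,1$ put*
$$
t_j=\begin{cases}\beta(1+\nu-j),&\beta>1,\\[4pt] \alpha\log\dfrac{\alpha-j}{\alpha-1-\nu},&\beta=1,\end{cases}
\qquad
P_j=\frac{K}{2\{1+(K-1)e^{t_j}\}}.
$$
*There are events $B_0\subset B_1$ with $\mathbb P(B_j)\to P_j$ such that the following hold in probability.*

- *On $B_0$, the share of the total weight given to the observation with largest $V$ tends to 1, so $\mathrm{EDS}\to1$.*
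- *Off $B_0$, $\Delta_1\to0$ and the EDS exceeds every fixed power of $\log n$.*
- *On $B_1$, $\hat\mu\to\infty$.*
- *Off $B_1$, $\Delta_{1+V}\to0$ and $\hat\mu\to\mu$.*

*Proof sketch.* The fitted coefficient of $V$ is positive with limiting probability 1/2. In that case the largest training value of $V$ receives a share $a_n^{-1-\nu+o_P(1)}$ of the weight. The gap between the held-out and training maxima, measured through $\Lambda$, has a logistic limit law. A gap above $t_1$ raises the held-out share above $1/a_n$, which ruins the mean. A gap above $t_0$ causes total collapse. Appendix F has the details.

**Remark 1 (Failure with a large EDS).** The event $B_1\setminus B_0$ has positive limiting probability. On it the EDS tends to infinity while the posterior escapes to infinity. For a bounded log-likelihood this cannot happen at so large an EDS, by Theorem 2.

The next result needs no regularity of the tail.

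**Theorem 4 (Exponential moments are necessary and sufficient).** *Let Assumption 3 hold and fix $s>1$.*

*(i) If $\mathbb E_Ge^{\lambda V}<\infty$ for some $\lambda>0$, then $R_s^{\rm cv}\to0$ in probability along every sequence $(m,n)$ satisfying Assumption 1.*

*(ii) Otherwise there is such a sequence along which $R_s^{\rm in}\to0$ in probability, while*
$$
\liminf\mathbb P(R_s^{\rm cv}>C)\ge\tfrac12\qquad\text{for every }C.
$$

*Proof sketch.* For (ii), fix $s'$ slightly above 1. Every tail without an exponential moment has arbitrarily high levels $x$ with the following property. For a suitable $n$, a held-out point exceeds $x$ with probability of order $x^{-s'}$, and it then receives weight at least of order $n$. Such points contribute about $x^{s-s'}$ to the risk. Appendix G has the details.

## 5 Results

### 5.1 Gaussian Source and Target

The first example of Thomas et al. (2026) has $G=\mathcal N(0,2^2)$, $Q=\mathcal N(1,1)$ and polynomial features up to degree four. Several features are unbounded here, so a separate argument is needed.

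**Theorem 5 (Diverging risk for Gaussian data).** *In this example take $f(x)=x$, and suppose $m/\log n\to\infty$ and $m=O\{(\log n)^2\}$. Then $R_2^{\rm in}\to0$ in probability. In contrast, for every $\eta>0$,*
$$
\liminf\mathbb P\big\{R_2^{\rm cv}\ge(\log n)^{3/5-\eta}\,m^{-1/10}\big\}>0 .
$$
*In particular, the unconditional mean squared error of $\hat\mu^{\rm cv}$ is at least $(\log n)^{2/5-o(1)}$.*

*Proof sketch.* If the target sample has excess kurtosis by chance, the fitted density turns upwards at the edge of the registry. A held-out point slightly beyond that edge then dominates. This has probability decaying only as a small power of $\log n$, and it incurs a squared error of order $\log n$. Appendix H has the details.

The following comparison with the reported experiment is heuristic. With $n=200$, the registry extremes lie near $\pm5.5$. Two collapses on each side among 100 runs would give an RMSE near 1.1 and a small bias, as reported. That experiment clips log-odds at $\pm10$, but $e^{10}\approx22{,}000$ is far more than is needed to outweigh 200 observations.

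### 5.2 Lognormal and Pareto Features

By Theorem 3, the trusted sample must be larger in order than $a_n^2/(\log n)^2$. For a Pareto feature this is $n^{2/\alpha}/(\log n)^2$. Table 1 evaluates the failure probabilities below the threshold. The lognormal entries do not depend on the parameters of the lognormal law.

**Table 1.** Limiting probabilities for five-fold cross-validation. Both are zero for in-sample weights.

| Tail of $V$ | Trusted sample size $m$ | $\mathrm{EDS}\to1$ | $\hat\mu\to\infty$ |
|---|---|---|---|
| Lognormal | any power of $\log n$ | 0.082 | 0.500 |
| Lognormal | of order $a_n$ | 0.031 | 0.211 |
| Pareto, $\alpha=3$ | $n^{o(1)}$ | 0.172 | 0.500 |
| Pareto, $\alpha=3$ | of order $\sqrt n$ | 0.044 | 0.144 |

## 6 Discussion

Theorems 3 and 4 include the case $Q=G$. The correction can therefore ruin a registry that had no bias to begin with.

The results have limits. They assume a correctly specified logistic classifier and a fixed number of folds. The negative results concern unclipped, untempered weights. Theorem 3 leaves out the critical window $\sqrt m\log n\asymp a_n$, and Theorem 5 gives only a lower bound on the risk. The positive results need a log-likelihood dominated by an envelope, and they establish concentration rather than calibrated coverage. A full classification for several unbounded features remains open.

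## 7 Conclusion

More registry data can hurt a post-Bayesian IPW update, and cross-validation can be the sole cause. In-sample logistic weights remain consistent at any degree of imbalance. With a heavy-tailed feature, uncapped cross-validated weights require the trusted sample to grow with the extremes of the registry.

## Appendix A: Practical Recommendations

Under the assumptions of this article, the theorems support three precautions.

- For a low-dimensional logistic classifier, use in-sample weights, with features rich enough to dominate the log-likelihood.
- If cross-validation is used, cap the estimated ratio at $\sqrt n/\log n$. This is a variant of the truncation of Ionides (2008).
- Inspect $\max_iw_iA(X_i)/n$ as well as the EDS.

## Appendix B: Setup and Notation

We write "whp" for "with probability tending to one". Constants $c,C>0$ may change between lines and do not depend on $m$ or $n$. A statement holds *in probability on* events $B$ if its exceptional probabilities, intersected with $B$, tend to zero. We place $X_1$ in fold 1.

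A *training set* $\mathcal T$ is the full pooled sample or the pooled sample $\mathcal T_k$ outside fold $k$, possibly with $X_1$ deleted. It has $m_1\asymp m$ target observations, and $\sum_j$ runs over these. For $u\in\mathbb R^d$ put
$$
o_u=\varepsilon re^{u^\top S},\qquad p_u=\frac{o_u}{1+o_u},\qquad D=\sum_jS(X'_j)-\sum_{\mathcal T}p_0S .
$$
Let $L(u)$ be the logistic loss at $\gamma=\gamma_0+u$. Then
$$
L(u)-L(0)=-u^\top D+\sum_{x\in\mathcal T}\phi_x\{u^\top S(x)\},\tag{1}
$$
where $\phi_x(t)=\log\{1+p_0(x)(e^t-1)\}-p_0(x)t\ge0$. The minimiser $\hat u$ satisfies
$$
\sum_{\mathcal T}(p_{\hat u}-p_0)S=D.\tag{2}
$$
Since $r$ is bounded and $\varepsilon\to0$, the law of large numbers gives
$$
m_1^{-1}\sum_{\mathcal T}\varepsilon rh\to\mathbb E_Qh\quad\text{in probability, for }h\in L^1(Q).\tag{3}
$$

The identity $(1/\varepsilon+r)p_0=r$ shows that $\sum_{\mathcal T}p_0S$ has mean $m_1\mathbb E_QS+O(\varepsilon)$. Its variance is $O(m^2/n)$. Hence, if $W$ is a linear combination of the features with $\mathbb E_QW=0$, the same combination of $D$ satisfies
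$$
D_W=\sum_jW(X'_j)+o_P(\sqrt m).\tag{4}
$$

Write $D=D'+D''$, where $D'$ is the centred contribution of the target observations. Then $D''$ depends only on the source observations, $\mathbb E\|D'\|^2=O(m)$ and $\mathbb E\|D''\|^2=O(m^2/n)$. Put
$$
Z=1+\|D'\|/\sqrt m .
$$
This is a function of $X'$, and $Z=O_P(1)$.

We use two published facts about the empirical measure $P_N$ of $N$ independent draws from a law $P$.

**(F1)** For a fixed Vapnik–Chervonenkis class there is a $C$ such that whp every set $J$ in the class satisfies both $P_N(J)\le2P(J)+C\log N/N$ and $P(J)\le2P_N(J)+C\log N/N$. This follows from the relative deviation bounds in Boucheron, Bousquet and Lugosi (2005, Theorem 5.1).

**(F2)** On the real line, for $t\ge1$, the probability that $P_N[v,\infty)>tP[v,\infty)$ for some $v$ is at most $1/t$ (Daniels, 1945; Shorack and Wellner, 1986, Chapter 9).

## Appendix C: Assumptions

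**Assumption 1 (Sample sizes).** The number of folds $K\ge2$ is fixed and divides $m$ and $n$. Moreover $m\to\infty$ and $m/n\to0$.

**Assumption 2 (Classifier and moments).** The ratio $r=dQ/dG=e^{\gamma_0^\top S}$ is bounded, $\mathbb E_G\|S\|^2<\infty$, and $\mathbb E_QSS^\top$ is positive definite.

**Assumption 3 (One unbounded feature).** We have $S=(U,V)$, where $U$ is bounded and contains the intercept, and $V\ge0$ is scalar. The coefficient of $V$ in $\gamma_0$ is zero.

The last condition is automatic when $V$ lacks exponential moments in both populations. A positive coefficient would give one under $G$, and a negative coefficient would give one under $Q$.

**Assumption 4 (Regular tail).** The function $\Lambda(v)=-\log G(V\ge v)$ is continuously differentiable for large $v$, with $v\Lambda'(v)\sim\alpha(\log v)^{\beta-1}$. Either $\beta>1$ and $\alpha>0$, or $\beta=1$ and $\alpha>2$.

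## Appendix D: In-sample weights: Proof of Theorem 1

Part (a) of the following lemma is the standard convexity argument (Hjort and Pollard, 1993).

**Lemma 1.** *For each training set there is an event $\Omega$, determined by its source observations, with $\mathbb P(\Omega^c)=O(m/n)$. For large $m$, the following hold on $\Omega\cap\{Z\le c\sqrt m\}$.*

*(a) The minimiser exists uniquely, and $\|u\|\le CZ/\sqrt m$ on the set $\mathcal U=\{u:L(u)\le L(0)+1\}$.*

*(b) For $u\in\mathcal U$, both $\sum_{\mathcal T}o_u\mathbf 1\{u^\top S>1\}$ and $\max_{\mathcal T}o_u$ are at most $e^{CZ^2}$.*

*(c) If one source observation is added at any point $x$, the new minimiser $u$ exists uniquely, lies in $\mathcal U$, and satisfies $o_u(x)\le e^{CZ^2}$.*

*Proof.* Choose $R_0$ such that $\mathbb E_Q[SS^\top;\|S\|\le R_0]$ is positive definite. By Chebyshev's inequality, with probability $1-O(1/n)$ the source sum $\sum p_0SS^\top\mathbf 1\{\|S\|\le R_0\}$ has smallest eigenvalue at least $cm$. On that event $L$ is strictly convex. Since $\phi_x(t)\ge cp_0t^2$ for $|t|\le1$, equation (1) gives
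$$
L(u)-L(0)\ge-\|D\|\|u\|+cm\|u\|^2\qquad(\|u\|\le1/R_0).\tag{5}
$$
Let $\Omega$ require in addition that $\|D''\|\le\sqrt m$, so that $\|D\|\le Z\sqrt m$. The right side of (5) exceeds 1 on the sphere $\|u\|=CZ/\sqrt m$. Convexity gives (a).

On $\mathcal U$, equation (1) now gives $L(u)\ge L(0)-CZ^2$ and $\sum\phi_x\le CZ^2$. For $t\ge1$ and $p_0\le0.1$, convexity in $t$ gives
$$
\log\{1+p_0(e^t-1)\}\ge t\log\{1+p_0(e-1)\}\ge\tfrac32p_0t .
$$
The left side is therefore at most $3\phi_x(t)$. Using $\sum y_i\le\prod(1+y_i)$ for $y_i\ge0$, we find that the sum of $p_0(e^t-1)$ over training points with $t=u^\top S>1$ is at most $e^{CZ^2}$. At these points $o_u\le Cp_0(e^t-1)$, and at all others $o_u\le1$. This proves (b).

For (c), the added term $\log\{1+o_u(x)\}$ is convex and nonnegative, and is at most 1 at $u=0$. The new minimiser therefore satisfies $L(u)+\log\{1+o_u(x)\}\le L(0)+1$. Combine this with $L(u)\ge L(0)-CZ^2$. ∎

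*Proof of Theorem 1.* Since $|e^t-1|\le2|t|$ for $t\le1$, Lemma 1 gives, whp,
$$
\Delta_1\le\frac{2\|\hat u\|}{n}\sum_ir(X_i)\|S(X_i)\|+\frac{e^{CZ^2}}m=O_P(m^{-1/2}).
$$

For an envelope $A$, equation (2) reads
$$
\sum_ip_{\hat u}(X_i)A(X_i)=\sum_j\{1-p_{\hat u}(X'_j)\}A(X'_j)\le B:=\sum_jA(X'_j).\tag{6}
$$
Fix $z\ge2$ and $\eta>0$, and choose $R$ with $\mathbb E_Q[A;\|S\|>R]\le\eta$. The target event $\{Z\le z,\ B/m\le\mathbb E_QA+\eta\}$ has probability at least $1-C/z^2-o(1)$. With probability $1-O(m/n)$, the source sample satisfies $\Omega$, and its averages of $rA\mathbf 1\{\|S\|\le R\}$ and $rA\mathbf 1\{\|S\|>R\}$ are within $\eta$ of their means.

Work on both events. On $\{\|S\|\le R\}$, the ratios $\hat r/r$ and $p_{\hat u}/(\varepsilon r)$ tend to 1 uniformly. For large $m$, these points therefore contribute at least $m(\mathbb E_QA-3\eta)$ to the left side of (6). The other points contribute at most $4\eta m$. As $w_i/n=(1+o_{\hat u})p_{\hat u}/m$, we obtain
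$$
\Delta_A\le o(1)+2\eta+4\eta(1+e^{Cz^2}).
$$
Taking $z$ large and then $\eta$ small proves the conditional probability bound.

By Chebyshev's inequality for the source averages of $r$ and $rf$, it follows that $\mathbb P(|\hat\mu-\mu|>\delta\mid X')=O_P(m/n)$.

It remains to bound $\hat\mu$ deterministically. If $A(X_i)>2B$, then (6) forces $p_{\hat u}(X_i)<1/2$, so that $o_{\hat u}(X_i)\le2p_{\hat u}(X_i)$. Applying the equality in (6) to $A$ and to the constant 1 gives $\sum_ip_{\hat u}A\le B\sum_ip_{\hat u}$. Hence
$$
\sum_io_{\hat u}A\le2B\sum_io_{\hat u}+2\sum_ip_{\hat u}A\le4B\sum_io_{\hat u}.
$$
Thus $|\hat\mu|\le4B=O_P(m)$ for every source sample. So $R_s^{\rm in}\le\delta^s+O_P(m^{s+1}/n)$ for every $\delta>0$. ∎

## Appendix E: Cross-validated weights: Proof of Theorem 2

The sets $\{e^{\gamma^\top S}A>t\}$ are half-spaces in the variables $(S,\log A)$. Apply (F1) to the source observations inside and outside fold $k$. Whp, for all $t>0$,
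$$
\#\{i\in k:\hat r_kA(X_i)>t\}\le C\,\#\{i\notin k:\hat r_kA(X_i)>t\}+C\log n .
$$
Put $M=\max_iw_iA(X_i)$ and fix $T>0$. Integrating over $T<t<M$ gives
$$
\sum_{i\in k}\{w_iA(X_i)-T\}_+\le C\sum_{i\notin k}\{\hat r_kA(X_i)-T\}_++CM\log n .
$$
By Theorem 1 applied to $\mathcal T_k$, the sum on the right is at most $n\{\mathbb E_G(rA-T)_++o_P(1)\}$.

For fixed $R$, points with $\|S\|\le R$ contribute $o_P(1)$ to $\Delta_A$, by Lemma 1(a) and $\tau_n\to\infty$. At the other points use $|w-r|A\le rA+T+(wA-T)_+$. This gives
$$
\Delta_A\le o_P(1)+\mathbb E_G[rA+T;\|S\|>R]+C\,\mathbb E_G(rA-T)_++CM\frac{\log n}n .
$$
Letting $R\to\infty$ and then $T\to\infty$ proves the inequality.

Second moments give $\max_iA(X_i)=o_P(\sqrt n)$, which settles case 1. In case 2, Lemma 1(a) gives $\max_iw_i\le n^{o_P(1)}$, which also suffices. Finally,
$$
\frac{\max_iw_i}{n}\le\frac{\sum_iw_i}{n\sqrt{\mathrm{EDS}}}\le\frac{1+o_P(1)+\Delta_1}{\sqrt{\mathrm{EDS}}},
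$$
which gives the last assertion. ∎

## Appendix F: The threshold: Proof of Theorem 3

Write the error of the $k$th fit as $(\hat u_U,\hat b_k)$. Let $W$ be the residual of the $L^2(Q)$ projection of $V$ on $U$. Define
$$
\xi_k=\sum_{j\notin k}W(X'_j),\qquad F_k(b)=\frac1n\sum_{\mathcal T_k}V(e^{bV}-1).
$$
The variable $\xi_k/\sqrt{m_1}$ has a nondegenerate centred normal limit. By Lemma 1(a), whp $\hat r_k$ is within constant factors of $e^{\hat b_kV}$ everywhere.

**Lemma 2.** *Under Assumption 3, whp $\hat b_k$ has the sign of $\xi_k$. On $\{\hat b_k>0\}$ we have $\log\{\sqrt mF_k(\hat b_k)\}=O_P(1)$.*

*Proof.* Let $\tilde u=(\hat u_U,0)$. Uniformly over all points, $p_{\tilde u}-p_0=\varepsilon r\,\hat u_U^\top U\{1+o_P(1)\}$. Since $\mathbb E_Q[UW]=0$, equation (3) gives $\sum_{\mathcal T_k}(p_{\tilde u}-p_0)W=o_P(\sqrt m)$. Put
$$
\chi=p_{\hat u}-p_{\tilde u}=\frac{o_{\tilde u}(e^{\hat b_kV}-1)}{(1+o_{\hat u})(1+o_{\tilde u})}.
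$$
By (2) and (4), $\sum\chi W=\xi_k+o_P(\sqrt m)$. In particular $\hat b_k\neq0$ whp.

The difference $V-W$ is bounded, and $\mathbb E_Q[VW]=\mathbb E_QW^2>0$. So we can choose $R$ such that $V/2\le W\le2V$ on $\{V>R\}$ and $\mathbb E_Q[VW;V\le R]>0$. By (3),
$$
\sum_{V\le R}\chi W=m_1\hat b_k\{\mathbb E_Q[VW;V\le R]+o_P(1)\},
$$
and the same holds with $V$ in place of $W$. Every nonzero $\chi$ has the sign of $\hat b_k$. Hence whp $\sum\chi W$ and $\sum\chi V$ both have that sign and are within constant factors of each other.

By Lemma 1(b), $\sum\chi V$ and $mF_k(\hat b_k)$ are within $O_P(1)$ factors of each other. Both claims follow. ∎

**Lemma 3.** *Under Assumptions 3 and 4, let $j\in\{0,1\}$ and let $\eta>0$ be small. Uniformly over $0<b\le1$ and all sufficiently large $y$, the sum over the pooled sample satisfies*
$$
\frac1n\sum_{V\le y}V^j(e^{bV}-1)\le O_P(1)\,b\,\{1+y^{j+1+\eta}e^{by-\Lambda(y)}\}.
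$$

*Proof.* By (F2) and boundedness of $r$, the number of pooled points with $V\ge v$ is at most $O_P(1)\,ne^{-\Lambda(v)}$, uniformly in $v$. The derivative of $v^j(e^{bv}-1)$ is at most $2bv^je^{bv}$. The left side is therefore at most
$$
O_P(1)\,b\int_0^yv^je^{bv-\Lambda(v)}\,dv .
$$
Put $\tilde\Lambda(v)=\Lambda(v)-(j+1+\eta)\log v$. By Assumption 4, $\tilde\Lambda$ is eventually positive and $v\tilde\Lambda'/\tilde\Lambda\to0$. So $\tilde\Lambda(v)/v$ decreases beyond some $v_0$. For $v_0\le v\le y$,
$$
bv-\tilde\Lambda(v)\le(v/y)\{by-\tilde\Lambda(y)\}\le\{by-\tilde\Lambda(y)\}_+ .
$$
The integrand equals $v^{-1-\eta}e^{bv-\tilde\Lambda(v)}$, and the bound follows. ∎

*Proof of Theorem 3.* The largest value of $V$ is $O_P(a_n)$, so (i) follows from Theorem 2. For (ii), put $l=\log a_n$ and $\kappa=\alpha l^{\beta-1}$. Then
$$
\log n\sim\kappa l/\beta,\qquad\log n=a_n^{o(1)},\qquad\sqrt m=a_n^{\nu+o(1)}.
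$$

**Step 1: the extremes.** Let $M_k$ and $M_{-k}$ be the largest source values of $V$ inside and outside fold $k$. Since $m/n\to0$ and $r$ is bounded, whp no target value exceeds $M_{-k}$.

Above a fixed level, $\Lambda(V)$ has a standard exponential tail. So the variables $\Lambda(M_k)-\log(n/K)$ converge to independent Gumbel variables. The gap $\Gamma_k=\Lambda(M_k)-\Lambda(M_{-k})$ therefore satisfies
$$
\mathbb P(\Gamma_k>t)\to\frac1{1+(K-1)e^t}.\tag{7}
$$
By Assumption 4, both maxima have logarithm $l+O_P(1)$, and $\kappa\log(M_k/M_{-k})=\Gamma_k+o_P(1)$.

**Step 2: the fitted slope.** We claim that on $\{\hat b_k>0\}$,
$$
\hat b_kM_{-k}=\log n-\{1+\nu+o_P(1)\}\,l.\tag{8}
$$
Note that $\log n-(1+\nu)l\ge cl$. When $\beta=1$ this uses $\alpha>2$.

For the upper bound, keep only the largest term of $F_k$ in Lemma 2. This gives $e^{\hat b_kM_{-k}}-1\le O_P\{n/(\sqrt mM_{-k})\}$.

For the lower bound, take $b=\{\log n-(1+\nu+2\eta)l\}/M_{-k}$. Lemma 3 gives
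$$
F_k(b)\le O_P(1)\Big(\frac{\log n}{a_n}+a_n^{-\nu-\eta}\log n\Big)=o_P(m^{-1/2}).
$$
As $F_k$ is increasing, Lemma 2 shows that $\hat b_k>b$ whp on $\{\hat b_k>0\}$. Since $\eta$ is arbitrary, (8) follows.

**Step 3: the held-out weights.** By Step 1 and (8), on $\{\hat b_k>0\}$,
$$
\frac{e^{\hat b_kM_k}}n=a_n^{h(\Gamma_k)+o_P(1)},\qquad
h(t)=\begin{cases}t/\beta-1-\nu,&\beta>1,\\(\alpha-1-\nu)e^{t/\alpha}-\alpha,&\beta=1.\end{cases}\tag{9}
$$
The function $h$ is strictly increasing, $h(t_j)=-j$, and $t_0>t_1\ge0$.

Consider $\delta_{kj}=n^{-1}\sum_{i\in k}|w_i-r(X_i)|V_i^j$. If $\hat b_k\le0$, then $|\hat r_k-r|\le O_P(m^{-1/2})(1+V)$, so $\delta_{kj}=o_P(1)$. If $\hat b_k>0$, then $\hat b_kM_k=O_P(\log n)$, and Lemma 3 with $y=M_k$ gives
$$
\delta_{kj}\le o_P(1)+a_n^{\,j+\eta+h(\Gamma_k)+o_P(1)}.
$$
The limit law in (7) has no atoms and $\eta$ is arbitrary. Hence $\delta_{kj}\to0$ in probability off the event
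$$
B_{kj}=\{\xi_k>0,\ \Gamma_k>t_j\}.
$$
On $B_{kj}$, equation (9) shows that $w_iV_i^j/n\to\infty$ at the held-out maximum.

The events $B_{kj}$ are disjoint in $k$, because $t_j\ge0$. The variables $\xi_k$ and $\Gamma_k$ are independent. By (7), $B_j=\bigcup_kB_{kj}$ has limiting probability $P_j$.

Off $B_1$ we have shown that $\Delta_{1+V}\to0$, and off $B_0$ that $\Delta_1\to0$. Off $B_0$, by (9), the largest share of the weight is at most $a_n^{-\eta}$ with probability close to one when $\eta$ is small. The EDS is at least the reciprocal of that share, so it exceeds every power of $\log n$. On $B_1\setminus B_0$ we have $n^{-1}\sum w_i\to1$ and $n^{-1}\sum w_iV_i\to\infty$, so $\hat\mu\to\infty$.

**Step 4: collapse.** On $B_{k0}$, the other folds have total weight $O_P(n)$. Let $y$ be the second largest source value of $V$ in fold $k$. Then $\Gamma'=\Lambda(M_k)-\Lambda(y)$ converges to a standard exponential variable. By Lemma 3, all observations except the largest have total weight at most
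$$
O_P(n)+a_n^{\eta+o_P(1)}e^{\hat b_ky}.
$$
On $B_{k0}$, whp $\hat b_kM_k\ge\log n$. Since $\kappa\ge1$ eventually,
$$
\hat b_k(M_k-y)\ge\big(1-e^{-\{\Gamma'+o_P(1)\}/\kappa}\big)\log n\ge\Big\{\frac{1-e^{-\Gamma'}}\beta-o_P(1)\Big\}\,l .
$$
Letting $\eta\downarrow0$ shows that the remaining weight is $o_P(e^{\hat b_kM_k})$. The largest observation thus has share tending to 1, and $\hat\mu\ge\{1-o_P(1)\}M_k\to\infty$. ∎

## Appendix G: Exponential moments: Proof of Theorem 4

**Part (i).** Fix a small $\delta>0$. Whp $\|D'\|\le c\delta m/3$ for every training set, with $c$ as in (5). For such a target sample, (5) and Chebyshev's inequality for $D''$ show that all $K$ fits satisfy $\|\hat u\|\le\delta$ with conditional probability $1-O(1/n)$. In that case
$$
|\hat r_k-r|(1+V)\le C\delta e^{\lambda V/2}.
$$
The source averages of $e^{\lambda V/2}$, $r$ and $rV$ are within $\delta$ of their means with probability $1-O(1/n)$. On all these events, $|\hat\mu-\mu|\le C\delta$.

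Elsewhere $0\le\hat\mu\le\max_iV_i$, and this maximum has $2s$th moment $O\{(\log n)^{2s}\}$. By the Cauchy–Schwarz inequality, whp
$$
R_s^{\rm cv}\le(C\delta)^s+O\{n^{-1/2}(\log n)^s\}.
$$
This proves (i).

Both lower bounds on the risk use the following observation.

**Lemma 4.** *Let $J$ be a fixed set, and let $\mathcal E$ be an event determined by the data other than $X_1$. Suppose that on $\mathcal E$ no other source observation lies in $J$. Suppose also that on $\mathcal E$ the set of values $X_1\in J$ giving $|\hat\mu^{\rm cv}-\mu|\ge e_0$ has $G$-probability at least $\omega$. Then*
$$
R_s^{\rm cv}\ge(n/K)\,\omega\,e_0^s\,\mathbb P(\mathcal E\mid X').
$$

*Proof.* For $i$ in fold 1, the events that $X_i$ is the only source observation in $J$ are disjoint. By exchangeability they contribute equally to the risk. Integrating over $X_1$ bounds the contribution of $i=1$. ∎

If $\mathcal A$ depends only on $X'$ and $\mathbb P(\mathcal A\setminus\mathcal E)\to0$, then Markov's inequality gives $\mathbb P(\mathcal E\mid X')\ge1/2$ whp on $\mathcal A$.

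**Part (ii), Step 1: choice of levels.** Fix $s'\in(1,\min(s,2))$. Put $\eta=(s'-1)/2$ and $\bar G(v)=G(V\ge v)$. Since $v^{s'}\bar G(v)\to0$, the function
$$
\lambda(v)=\frac{-\log\{v^{s'}\bar G(v)\}}{v+v^{1-\eta}}
$$
is positive on some interval $[v_0,\infty)$ with $v_0\ge1$. It is lower semicontinuous. Its lower limit at infinity is zero, since otherwise $V$ would have an exponential moment.

Minimising it over growing compact intervals gives a sequence $x\to\infty$ with $\lambda:=\lambda(x)\to0$ and $\lambda(v)\ge\lambda$ on $[v_0,x]$. Put $b=\lambda(1+x^{-\eta})$. Then $e^{bx}=1/\{x^{s'}\bar G(x)\}\to\infty$, and for $v_0\le v\le x$,
$$
e^{bv}\bar G(v)\le v^{-s'}\exp\big[-\lambda v^{1-\eta}\{1-(v/x)^\eta\}\big].
$$
Using $e^{-t}\le t^{-(1-\eta)}$, we get
$$
\delta:=b\int_0^xve^{bv}\bar G(v)\,dv\le C\lambda+2\lambda^\eta\int_{v_0}^x\frac{v^{-1-\eta^2}}{\{1-(v/x)^\eta\}^{1-\eta}}\,dv=O(\lambda^\eta).
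$$
To see the last bound, split the integral at $x/2$. The first part is bounded and the second is $O(x^{-\eta^2})$.

Choose $n\sim e^{bx}$, so that $n\bar G(x)\sim x^{-s'}$. Let $m\to\infty$ so slowly that $\sqrt m\,\delta\to0$ and $m^{s+1}/n\to0$. Theorem 1 gives $R_s^{\rm in}\to0$.

**Step 2: the data other than $X_1$.** Whp all these observations, from both samples, have $V<x$. Also $\mathbb E_G[V(e^{bV}-1);V<x]\le2\delta$. Hence
$$
F_1(b)=o_P(m^{-1/2}),\qquad\sum_{i\ne1}e^{bV_i}=O_P(n).\tag{10}
$$
By Lemma 2, $\hat b_1>b$ whp on $\mathcal A=\{\xi_1>0\}$, and $\mathbb P(\mathcal A)\to1/2$.

**Step 3: placing $X_1$ in $J=\{V\ge x\}$.** The following bounds hold whp on $\mathcal A$, uniformly over $X_1\in J$.

First, $w_1\ge ce^{\hat b_1x}\ge cn$. By (10), the other weights in fold 1 sum to at most
$$
Ce^{(\hat b_1-b)x}\sum_{i\ne1}e^{bV_i}=O_P(1)\,w_1.
$$
For $k\ne1$, Lemma 1(c) gives $e^{\hat b_kV_1}\le O_P(n/m)$. Since $n\sim e^{bx}$, $V_1\ge x$ and $m\to\infty$, this forces $\hat b_k\le b$. By (10), these folds have total weight $O_P(n)$.

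The share of $X_1$ is therefore at least $1/O_P(1)$, so $\hat\mu\ge x/\log x$. By Lemma 4, whp on $\mathcal A$,
$$
R_s^{\rm cv}\ge c\,x^{-s'}(x/\log x-\mu)^s\to\infty.\qquad∎
$$

## Appendix H: The Gaussian example: Proof of Theorem 5

The fit does not depend on the polynomial basis, so take $S=(1,x,x^2,x^3,x^4)$. The ratio $r(x)=2\exp\{x^2/8-(x-1)^2/2\}$ is bounded. The in-sample claim is Theorem 1 with $A=1+x^2$.

Let $g$ and $q$ be the densities of $G$ and $Q$, and define $a$ by $G(X>a)=1/n$. Then $a^2\sim8\log n$, $a^2=o(m)$ and $m=O(a^4)$. Also
$$
g(a)\asymp a/n,\qquad g(a+t/a)=g(a)\,e^{-t/4-t^2/(8a^2)}.\tag{11}
$$
Put $\lambda=\log\log\log n$ and $z=a+\lambda/a$. Leaving out $X_1$, the following hold whp:

- every source observation lies in $[-z,z]$;
- every fold has source observations within $2\lambda/a$ of $z$ and of $-z$;
- every target observation lies in $[-0.9a,0.9a]$.

**Step 1: a bound valid for all fits.** Let $u$ range over the sets $\mathcal U$ of Lemma 1 for the $K$ training sets with $X_1$ deleted. By Lemma 1(c), these sets contain all the fits, wherever $X_1$ lies. Put
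$$
T_u=u^\top S,\qquad q_u=qe^{T_u},\qquad\zeta=a^2u_4,
$$
where $u_4$ is the coefficient of $x^4$. All coefficients are $O_P(m^{-1/2})=o_P(1/a)$. So, uniformly in $u$ and in $|x|\le2a$,
$$
T_u(x)=\frac{\zeta x^4}{a^2}+o_P(1)(1+x^2),\qquad
\frac{\partial\log q_u}{\partial|x|}=-|x|+\frac{4\zeta|x|^3}{a^2}+o_P(a).\tag{12}
$$

At the training points near $\pm z$, Lemma 1(b) and (11) give $q_u=g\,o_u/\varepsilon=O_P(ae^{\lambda/4}/m)$. Taking logarithms and using (12) yields $\zeta\le1/2+o_P(1)$.

Call $x\in[-z,z]$ *irregular* if $T_u(x)>1+0.45x^2$. By (12), whp this requires $\zeta>0.4$ and $|x|>0.9a$.

When $0.4<\zeta\le0.51$, the derivative in (12) lies between $a/4$ and $2a$ on $0.9a\le|x|\le z$. In that case put $q^*=\max\{q_u(z),q_u(-z)\}$. The upper bound on the derivative gives $q^*\le O_P(ae^{5\lambda}/m)$, so $q^*\le a$ whp. The lower bound gives, at irregular points,
$$
re^{T_u}\le q^*\psi,\qquad\text{where}\quad\psi(x)=\frac{e^{-a(z-|x|)/4}}{g(x)}\mathbf 1\{|x|\le z\},\qquad\mathbb E_G\psi\le\frac8a.\tag{13}
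$$
Thus every fitted ratio is at most $re^{1+0.45x^2}+a\psi$ on $[-z,z]$. This deterministic function has bounded $G$-mean. Consequently
$$
\sum_{i\ne1}w_i=O_P(n),\quad\text{uniformly in }X_1.\tag{14}
$$

**Step 2: the fit for fold 1 rises at the edge.** Now let $u$ be the fit on $\mathcal T_1$, which does not involve $X_1$. Let
$$
H(x)=(x-1)^4-6(x-1)^2+3 .
$$
By Hermite orthogonality, $\mathbb E_Q[SH]=(0,0,0,0,24)^\top$.

Write $p_u-p_0=p_0(1-p_0)T_u+\mathrm{Rem}$. At regular points, Taylor's theorem gives $|\mathrm{Rem}|\le\varepsilon rT_u^2e^{1+0.45x^2}$. By (3), these points contribute $O_P(1)$ to $\sum|\mathrm{Rem}\cdot H|$. Irregular training points are source observations. At them $T_u>0$ and $0<H\le2a^4$, and (13) gives $\mathrm{Rem}\le p_u\le\varepsilon q^*\psi$.

Equations (2)–(4) therefore give
$$
\sum_{j\notin\text{fold }1}H(X'_j)\le24m_1u_4+o_P(\sqrt m)+\mathbf 1\{\zeta>0.4\}\,q^*\,O_P(ma^3).
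$$
Whp $24m_1u_4\le13m/a^2\le C_0\sqrt m$, for a constant $C_0$.

Let $\mathcal A$ be the event that the left side exceeds $(C_0+2)\sqrt m$. It depends only on $X'$, and it has positive limiting probability by the central limit theorem. On $\mathcal A$, whp $\zeta>0.4$ and $1/q^*=O_P(\sqrt m\,a^3)$.

In particular $\log q^*\ge-o_P(a^2)$, so (12) and Step 1 force $\zeta=1/2+o_P(1)$. Put $\rho=\log(\sqrt m\,a^4)$, which is of order $\log\log n$. By (11), one of the two points $z^*=\pm z$ satisfies
$$
\log\hat r_1(z^*)\ge\log n-\rho-O_P(1).
$$

**Step 3: placing $X_1$ in $J=\{|x|>z\}$.** On $a\le|x|\le a+1$, equation (12) shows that $\log\hat r_1=\log q_u-\log g$ has outward derivative
$$
\{-1+2+\tfrac14+o_P(1)\}\,a=\{\tfrac54+o_P(1)\}\,a .
$$
Fix $\eta>0$. On the side of $z^*$, consider the interval of length $1/a$ extending outwards from
$$
|x|=z+(\tfrac45+\eta)\rho/a .
$$
On this interval, $\hat r_1\ge ne^{\eta\rho}$ whp on $\mathcal A$. By (14), an observation $X_1$ placed there has share tending to 1, so $|\hat\mu-1|\ge a/2$. By (11) and $\lambda=o(\rho)$, the interval has $G$-probability at least $n^{-1}e^{-(1/5+\eta)\rho}$ for large $n$.

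Lemma 4 now gives, whp on $\mathcal A$,
$$
R_2^{\rm cv}\ge c\,a^2e^{-(1/5+\eta)\rho}\ge c\,(\log n)^{3/5-3\eta}\,m^{-1/10},
$$
where we used $e^\rho=O\{(\log n)^3\}$. Since $\eta$ is arbitrary, the theorem follows. ∎
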